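\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ep}{\mathcal{E}_+}
\newcommand{\Ef}{\hat{\mathcal{E}}}

\begin{document}
\title{Sharp Convergence Conditions for\\ Signed Networks of Nonlinear Integrators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work studies networks of nonlinear integrators in which \emph{free} edges, with continuous functions of any sign, are attached to a connected network of nondecreasing edges. Chen, Zelazo, Wang and Shen stated that, with one free edge, the node inputs tend to zero if the sum of its function and the equivalent edge function is passive. We prove that the tensions themselves converge, and that passivity is needed only outside a bounded interval, provided the other edges are strongly increasing and the node gains satisfy an integral condition called balance. No differentiability is assumed. For a finite family of odd, strictly increasing gains, balance is necessary and sufficient for this conclusion to hold in all such networks. For power-law gains it reads $\alpha_{\max}<2\alpha_{\min}+1$. With two free edges the conclusion can fail even for single integrators. We also treat any number of free edges in any position, without balance. There the inputs tend to zero if a multiport cocontent is bounded below and the edge functions are uniformly continuous. An example shows that the earlier statement is false without some additional hypothesis.
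\end{abstract}
\begin{IEEEkeywords}
Cocontent, gradient-like systems, nonlinear circuits, passivity, signed networks.
\end{IEEEkeywords}

\section{Introduction}
Multi-agent protocols in which some links repel instead of attract are modeled by \emph{signed networks}~\cite{Altafini}. When the protocol acts on relative outputs, a few repelling links can turn agreement into clustering or divergence. The basic problem is to decide from the network data which of these occurs.

For single integrators with linear edges the answer is known. In~\cite{ZB}, a single negative weight was compared with the effective resistance between its endpoints. The works~\cite{Wei,Song,WChen} characterized semidefiniteness of the signed Laplacian for any number of negative edges.

Nonlinear edges and nonlinear integrators were treated by Chen, Zelazo, Wang and Shen~\cite{CZWS}, who replaced the effective resistance by an \emph{equivalent edge function}. Their main result, \cite[Thm.~2]{CZWS}, concerns one edge added to a network of strictly positive, increasing edges. It states that the node inputs tend to zero when the sum $F$ of the new edge function and the equivalent one is passive. Several added edges are allowed only if no two share a cycle. Since then, the local stability of equilibria was related to effective resistance in~\cite{HDL}, for single integrators with differentiable edges. Kron reduction of smooth, strongly monotone networks was developed in~\cite{SBH}.

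These results leave two global questions unanswered. One is whether the tensions stay bounded, which the invariance argument in~\cite{CZWS} presupposes. The other is whether they settle, since vanishing inputs do not exclude a slow drift along a continuum of equilibria~\cite{PdM}. The standard tools for the second question require an analytic energy and an angle condition~\cite{Loj,AMA}, a gradient inequality taken as a hypothesis~\cite{BCF}, or a linearization with a kernel of dimension at most one~\cite{HR}. Here the node and edge functions are only continuous, and the angle condition may fail. We obtain the following results.
\begin{itemize}
\item[i)] Our main result is Theorem~\ref{thm_main}. Let one arbitrary continuous edge be added to a connected network of strongly increasing edges, and let the node gains be \emph{balanced} (Definition~\ref{def_bal}). Then bounded tensions always converge, and all tensions are bounded if $F$ is passive outside a bounded interval. Theorem~\ref{thm_deg} allows piecewise $C^1$ edges with dead zones, under stronger conditions for balance and for boundedness.
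\item[ii)] For finite families of odd, strictly increasing gains, balance is also necessary for convergence in all such networks (Theorem~\ref{thm_nec}). The number of added edges in Theorem~\ref{thm_main} cannot be raised to two (Example~\ref{ex_osc}).
\item[iii)] The conclusion of \cite[Thm.~2]{CZWS} holds for any number and placement of added edges, with passivity weakened to a lower bound on a cocontent, if the edge functions are uniformly continuous (Theorem~\ref{thm_many}). Some extra hypothesis is unavoidable: Example~\ref{ex_blow} satisfies the hypotheses of \cite[Thm.~2]{CZWS} and has unbounded inputs.
\end{itemize}

Section~\ref{sec_model} introduces the model and the balance condition, and Section~\ref{sec_port} develops the multiport description. Section~\ref{sec_conv} contains the convergence theorems, Section~\ref{sec_sharp} their sharpness, and Section~\ref{sec_end} the remaining questions.

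\paragraph*{Preliminaries}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph with $n$ nodes and oriented edges. The column of its incidence matrix $E$ for an edge $i\to j$ has entry $1$ in row $i$ and $-1$ in row $j$. We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms. A map $F$ is \emph{passive} if $s^TF(s)\ge0$ for all $s$.

\section{Signed Networks of Nonlinear Integrators}\label{sec_model}
This section fixes the model, which is that of~\cite[Sec.~IV]{CZWS}, and introduces a measure of how much the nodes differ from one another.

\subsection{The Network Model}
The outputs $y$, inputs $u$, tensions $\zeta$ and flows $\mu$ satisfy
\begin{equation}\label{eq_model}
\begin{aligned}
\dot y_i&=\gamma_i(u_i), &\qquad \zeta&=E^Ty,\\
\mu_k&=\psi_k(\zeta_k), & u&=-E\mu .
\end{aligned}
\end{equation}
We call $\gamma_i$ the \emph{gain} of node $i$. The following assumption is in force throughout.

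\begin{assumption}
All $\gamma_i$ and $\psi_k$ are continuous, $v\gamma_i(v)>0$ for $v\neq0$, and $\psi_k(0)=0$. The edges are partitioned into nonempty sets $\Ep$ and $\Ef$. The graph $(\mathcal V,\Ep)$ is connected, and each $\psi_k$ with $k\in\Ep$ is nondecreasing and takes both signs.
\end{assumption}

The edges in $\Ef$ are called \emph{free}. We say that $\Ep$ is \emph{strongly increasing} if there is $m>0$ such that $\psi_k(\tau)-m\tau$ is nondecreasing for every $k\in\Ep$. Write $E=[E_+\ \hat E]$. The \emph{port tension} $s=\hat E^Ty$ takes values in the range $\mathcal S$ of $\hat E^T$.

Solutions need not be unique. By a solution we mean any $C^1$ solution on its maximal interval $[0,T)$, and a statement about $t\to\infty$ includes the assertion $T=\infty$. A solution is \emph{port-bounded} if $s(t)$ is bounded.

The cocontent~\cite{Millar} of edge $k$ is $G_k(\zeta_k)=\int_0^{\zeta_k}\psi_k$. Let $V(y)$ and $V_+(y)$ be the sums of the $G_k(\zeta_k)$ over $\mathcal E$ and $\Ep$. Then $u=-\nabla V$ and, as in~\cite{CZWS},
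\[
\dot V=-P(u),\qquad P(u)=\sum_iu_i\gamma_i(u_i)\ge0 .
\]
Let $V_\infty\ge-\infty$ be the limit of $V(t)=V(y(t))$ as $t\to T$. For every Borel function $g\ge0$, a change of variable gives
\begin{equation}\label{eq_cv}
\int_0^Tg(V(t))P(u(t))\,dt=\int_{V_\infty}^{V(0)}g(\tau)\,d\tau .
\end{equation}

\subsection{Balanced Gains}
For $r\ge0$ put
\[
\underline P(r)=\min_i\inf_{|v|\ge r}v\gamma_i(v),\qquad
\overline P(r)=r\max_i\max_{|v|\le r}|\gamma_i(v)| .
\]
The function $\overline P$ is an increasing homeomorphism of $[0,\infty)$. Hence $\theta=\overline P^{\,-1}\circ\underline P$ is well defined and nondecreasing.

\begin{definition}\label{def_bal}
The gains are \emph{balanced} if
\begin{equation}\label{eq_bal}
\int_0^1\frac{r\,dr}{\theta(r)}<\infty ,
\end{equation}
which requires $\theta>0$ on $(0,\infty)$. They are \emph{uniformly balanced} if $\theta(r)\ge cr$ on $(0,1]$ for some $c>0$. Node $\ell$ is a \emph{slowest node} if, for some $C$, we have $r|\gamma_\ell(v)|\le C\underline P(r)$ whenever $|v|\le r\le1$.
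\end{definition}

\begin{example}\label{ex_gain}
Linear gains are uniformly balanced. So are identical gains that are odd and strictly increasing, since then $\theta(r)=r$. For $\gamma_i(v)=\mathrm{sign}(v)|v|^{\alpha_i}$ with $\alpha_i>0$, we have
\[
\theta(r)=r^{(1+\alpha_{\max})/(1+\alpha_{\min})},\qquad r\le1 .
\]
These gains are balanced exactly when $\alpha_{\max}<2\alpha_{\min}+1$. A slowest node exists in all three cases.
\end{example}

The function $\theta$ bounds the speed of the network in terms of the rate at which it loses cocontent.

\begin{lemma}\label{lm_speed}
If $0<r\le\|u\|_\infty$, then $\theta(r)\|\dot y\|_\infty\le P(u)$.
\end{lemma}
\begin{IEEEproof}
If $|u_i|\ge\theta(r)$, then $\theta(r)|\gamma_i(u_i)|\le u_i\gamma_i(u_i)\le P(u)$. Otherwise $\theta(r)|\gamma_i(u_i)|\le\overline P(\theta(r))=\underline P(r)\le P(u)$.
\end{IEEEproof}

\section{Equivalent Multiport Models}\label{sec_port}
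We now regard $(\mathcal V,\Ep)$ as a resistive circuit with one port for each free edge.

\subsection{Equivalent Cocontent}
For $s\in\mathcal S$ define
\begin{equation}\label{eq_Phi}
\Phi(s)=\min\{V_+(y):\hat E^Ty=s\}.
\end{equation}
Each $G_k$ with $k\in\Ep$ is convex, nonnegative and radially unbounded. By connectivity, the sublevel sets of $V_+$ are compact modulo $\mathbf 1$. So the minimum is attained, and $\Phi$ is convex, continuous and radially unbounded. A minimizer $y^*$ is an \emph{operating point} for $s$, and $\zeta^*=E^Ty^*$ is an \emph{operating tension}. The latter is unique if the edges of $\Ep$ are strictly increasing.

This reduction appears in~\cite{CZWS} for one port and, in terms of terminal potentials, in~\cite{SBH} for smooth edges. We record the form that we need.

\begin{lemma}\label{lm_port}
The flows $\mu_k^*(s)=\psi_k(\zeta_k^*)$, $k\in\Ep$, do not depend on the choice of operating point and are continuous in $s$. The function $\Phi$ is $C^1$ on $\mathcal S$, and its gradient $\bar\Psi:\mathcal S\to\mathcal S$ satisfies $E_+\mu^*=\hat E\bar\Psi$. For any $y$ with port tension $s$, the difference $D=V_+(y)-\Phi(s)$ equals $\sum_{k\in\Ep}D_k$, where
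\begin{equation}\label{eq_Dk}
0\le D_k=\int_{\zeta_k^*}^{\zeta_k}(\psi_k-\mu_k^*)\le(\mu_k-\mu_k^*)(\zeta_k-\zeta_k^*).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The first-order condition in~\eqref{eq_Phi} is $E_+\mu^*=\hat E\lambda$ for some $\lambda\in\mathcal S$. This $\lambda$ is determined by $\mu^*$, because $\hat E$ is injective on $\mathcal S$. For any $y'$ with tension $\zeta'$ and port tension $s'$, it follows that
\[
V_+(y')-\Phi(s)-\lambda^T(s'-s)=\sum_{k\in\Ep}\int_{\zeta_k^*}^{\zeta_k'}(\psi_k-\mu_k^*)\ge0 .
\]
Taking $s'=s$ gives the formula for $D$, and monotonicity gives the bounds in~\eqref{eq_Dk}. If $y'$ is a second operating point for $s$, every integral vanishes, so $\psi_k(\zeta_k')=\mu_k^*$.

If $s_j\to s$, the operating tensions for $s_j$ are bounded, and their limit points are operating tensions for $s$. Thus $\mu^*$ and $\lambda$ are continuous. The displayed inequality, used at both $s$ and $s'$, gives
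\[
\lambda(s)^T(s'-s)\le\Phi(s')-\Phi(s)\le\lambda(s')^T(s'-s).
\]
Hence $\nabla\Phi=\lambda$.
\end{IEEEproof}

\begin{definition}
The \emph{equivalent cocontent} of the signed network is $W(s)=\Phi(s)+\sum_{k\in\Ef}G_k(s_k)$. Its gradient $F:\mathcal S\to\mathcal S$ is the \emph{total port function}.
\end{definition}

With this notation,
\begin{equation}\label{eq_split}
V=W(s)+D,\qquad u=-\hat EF(s)-E_+(\mu_+-\mu^*),
\end{equation}
where $\mu_+$ collects the flows on $\Ep$. For a single free edge $\hat k$, the map $\bar\Psi$ is the equivalent edge function of~\cite{CZWS} and $F=\bar\Psi+\psi_{\hat k}$. The passivity hypothesis of \cite[Thm.~2]{CZWS} is $sF(s)\ge0$.

\subsection{A Cut Estimate}
The next lemma shows that the two terms of $u$ in~\eqref{eq_split} cannot nearly cancel. Its proof adapts the classical cut argument for the no-gain property of resistor networks~\cite{Wolaver}.

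\begin{lemma}\label{lm_cut}
There is a constant $C$ such that, for all $y$ and $k\in\Ep$,
\[
|\mu_k-\mu_k^*(s)|\le n\|u\|_\infty,\qquad\|F(s)\|\le C\|u\|_\infty .
\]
In particular, $u=0$ if and only if $D=0$ and $F(s)=0$. If $\Ep$ is strongly increasing, then also $D\le C\|u\|_\infty^2$.
\end{lemma}
\begin{IEEEproof}
Let $e=y-y^*$, where $y^*$ is an operating point for $s$. If $e$ has the same value at both ends of $k$, then $\mu_k=\mu_k^*$. Otherwise choose $a$ strictly between the two values, and let $\chi$ be the indicator vector of $\{i:e_i>a\}$. Since $\hat E^Te=0$, we have $\hat E^T\chi=0$. So~\eqref{eq_split} gives
\[
-\chi^Tu=\sum_{l\in\Ep}[E^T\chi]_l\,(\mu_l-\mu_l^*).
\]
Whenever $[E^T\chi]_l$ is nonzero, it equals the sign of $\zeta_l-\zeta_l^*$, and the corresponding term is $|\mu_l-\mu_l^*|$. Edge $k$ contributes such a term. Hence $|\mu_k-\mu_k^*|\le n\|u\|_\infty$.

The bound on $F$ follows from~\eqref{eq_split} and the injectivity of $\hat E$ on $\mathcal S$. The equivalence follows from~\eqref{eq_Dk} and~\eqref{eq_split}. In the strongly increasing case, \eqref{eq_Dk} gives $D_k\le(\mu_k-\mu_k^*)^2/m$.
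\end{IEEEproof}

\section{Convergence of Signed Nonlinear Networks}\label{sec_conv}
We first allow any number of free edges and arbitrary gains. We then turn to one free edge, where the conclusions are stronger.

\subsection{Networks with Several Free Edges}
\begin{lemma}\label{lm_bdd}
Along a port-bounded solution, $\zeta$ is bounded, $u\to0$ and $D\to0$. The set of limit points of $s(t)$ is connected, and on it $F=0$ and $W=V_\infty$. If $s(t)$ converges, then so does $\mu(t)$, and so does $\zeta(t)$ when the operating tension for the limit is unique.
\end{lemma}
\begin{IEEEproof}
The quantity $V_+\le V(0)-\sum_{k\in\Ef}G_k(s_k)$ is bounded. Hence $\zeta$, $u$, $\dot y$ and $V$ are bounded, and $T=\infty$. The function $P(u(t))$ is uniformly continuous and integrable, so it tends to zero by Barbalat's lemma~\cite{Khalil}. Therefore $u\to0$.

By Lemma~\ref{lm_cut} and~\eqref{eq_Dk}, the quantities $F(s)$, $\mu_+-\mu^*(s)$ and $D$ tend to zero. Thus $W(s(t))\to V_\infty$, and every limit point of $\zeta$ is an operating tension. The remaining claims follow because $\mu^*$ is continuous and the limit set of a bounded continuous curve is connected.
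\end{IEEEproof}

\begin{theorem}\label{thm_many}
Consider the network~\eqref{eq_model} with any set of free edges.
\begin{itemize}
\item[i)] If $W$ is bounded below and all edge functions are uniformly continuous, then $u\to0$ and $F(s)\to0$ along every solution.
\item[ii)] If $W$ is radially unbounded, then every solution is port-bounded, and the same limits hold.
\item[iii)] Suppose $\liminf_{\|s\|\to\infty}\|F(s)\|>0$. Then $u\to0$ along every solution if and only if $W$ is bounded below.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
i) Choose $\delta>0$ such that $\|\nabla V(y')-\nabla V(y)\|\le1$ whenever $\|y'-y\|\le\delta$. A step of length $\delta$ from $y$ in the direction of $u$ shows that
\[
\inf W\le\inf V\le V(y)-\delta(\|u\|-1).
\]
So $u$ and $\dot y$ are bounded along a solution, and $T=\infty$. Then $u(t)$ is uniformly continuous and $P(u(t))$ is integrable. Barbalat's lemma gives $u\to0$, and Lemma~\ref{lm_cut} gives $F(s)\to0$.

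ii) We have $W(s(t))\le V(0)$, so Lemma~\ref{lm_bdd} applies.

iii) Choose $\delta,R>0$ with $\|F(s)\|\ge2\delta$ for $\|s\|\ge R$. Suppose $W$ is bounded below. We use the coercivity argument associated with the Palais--Smale condition~\cite{CLW}. Given $s$, the function $z\mapsto W(z)+\delta\|z-s\|$ has a minimizer $z\in\mathcal S$. It satisfies $\|F(z)\|\le\delta$, so $\|z\|<R$. Hence $W(s)\ge\inf W+\delta(\|s\|-R)$, and ii) applies.

Conversely, start a solution at an operating point for an arbitrary $s_0$. If $u\to0$, then $F(s)\to0$, so $\|s(t)\|<R$ for large $t$. For such $t$,
$W(s_0)=V(0)\ge W(s(t))\ge\min_{\|s\|\le R}W(s)$.
\end{IEEEproof}

\begin{remark}
If $F$ is passive, then $W(s)=\int_0^1s^TF(\tau s)\,d\tau\ge0$. If no cycle contains two free edges, they lie in distinct blocks of $\mathcal G$. The tensions of distinct blocks vary independently, so $W$ is then a sum of one-port cocontents. The lower bound in Theorem~\ref{thm_many} therefore follows from the passivity hypotheses of both Theorem~2 and Corollary~6 of~\cite{CZWS}.
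\end{remark}

For typical weights on the free edges, port-bounded solutions also settle.

\begin{proposition}\label{pro_ae}
Let the edges of $\Ep$ be strictly increasing. For $k\in\Ef$ let $\psi_k=w_k\phi_k$, where $\phi_k$ is continuous, vanishes exactly at $0$, and is locally Lipschitz elsewhere. Then for almost every $w\in\R^{\Ef}$, and for all gains, $\zeta$ converges along every port-bounded solution.
\end{proposition}
\begin{IEEEproof}
A nonempty countable connected subset of $\mathcal S$ is a point. By Lemma~\ref{lm_bdd}, it suffices to show that $F$ has countably many zeros for almost every $w$.

Fix a nonempty $K\subseteq\Ef$ and put $\mathcal S_K=\{s\in\mathcal S:s_k=0\text{ for }k\notin K\}$. Fix a nonempty compact set $A\subset\mathcal S_K$ on which all $s_k$, $k\in K$, are nonzero. Countably many such sets cover $\mathcal S\setminus\{0\}$. Choose $B\subseteq K$ so that $z=(s_k)_{k\in B}$ are coordinates on $\mathcal S_K$, with $s_l=\sum_{k\in B}c_{lk}z_k$ for $l\in K\setminus B$. Let $\Phi_K(z)$ be the restriction of $\Phi$. A zero of $F$ in $A$ satisfies
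\begin{equation}\label{eq_w}
w_k=-\frac{\partial_k\Phi_K(z)+\sum_{l\in K\setminus B}c_{lk}w_l\phi_l(s_l)}{\phi_k(z_k)},\quad k\in B .
\end{equation}

Since $\Phi_K$ is convex and $C^1$, the map $z\mapsto\xi=z+\nabla\Phi_K(z)$ is a homeomorphism of $\R^B$ with Lipschitz inverse~\cite{Minty}. Both $z$ and $\nabla\Phi_K=\xi-z$ are thus Lipschitz in $\xi$. With the weights outside $B$ fixed, the right side of~\eqref{eq_w} is a locally Lipschitz map of $\xi$ from an open subset of $\R^B$ to $\R^B$. By the area formula~\cite{EG}, almost every value of such a map has finitely many preimages in a given compact set.

The weights for which $F$ has $N$ zeros in $A$ at mutual distance at least $1/j$ form a closed set. So those with infinitely many zeros in $A$ form a Borel set, which is null by Fubini's theorem.
\end{IEEEproof}

\subsection{Networks with One Free Edge}
The next lemma holds for any number of free edges. It uses {\L}ojasiewicz's device of bounding length by a function of the energy~\cite{Loj,BCF}. The inequality needed for this is supplied by Lemmas~\ref{lm_speed} and~\ref{lm_cut}, and it holds without any bound on the state.

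\begin{lemma}\label{lm_len}
Let $\Ep$ be strongly increasing and the gains balanced. Along any solution with $V_\infty>-\infty$,
\[
\int_{\{t\,:\,W(s(t))\le V_\infty\}}\|\dot y(t)\|_\infty\,dt<\infty .
\]
\end{lemma}
\begin{IEEEproof}
Put $\delta=V-V_\infty$. If $\delta(t)=0$, then $V$ is constant from time $t$ on, so $\dot y(t)=0$. At the other times in question, $0<\delta\le D$ by~\eqref{eq_split}. Lemma~\ref{lm_cut} then gives $\|u\|_\infty\ge c\sqrt\delta$ for a constant $c>0$. By Lemma~\ref{lm_speed}, $\|\dot y\|_\infty\le P(u)/\theta(c\sqrt\delta)$. According to~\eqref{eq_cv}, the integral is at most
\[
\int_0^{\delta(0)}\frac{d\tau}{\theta(c\sqrt\tau)}=\frac{2}{c^2}\int_0^{c\sqrt{\delta(0)}}\frac{r\,dr}{\theta(r)},
\]
which is finite by~\eqref{eq_bal} and the monotonicity of $\theta$.
\end{IEEEproof}

We can now state the main result.

\begin{theorem}\label{thm_main}
Consider the network~\eqref{eq_model} with one free edge $\hat k$. Suppose that $\Ep$ is strongly increasing and the gains are balanced.
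\begin{itemize}
\item[i)] Along every port-bounded solution, $\zeta(t)$ converges to the operating tension for a zero of $F$.
\item[ii)] If there is $R>0$ such that $sF(s)\ge0$ for $|s|\ge R$, then every solution is port-bounded.
\item[iii)] If $\psi_{\hat k}$ has locally bounded variation and there is a slowest node, then $y(t)$ converges along every port-bounded solution.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
i) By Lemma~\ref{lm_bdd}, the limit points of $s(t)$ form an interval $[s_-,s_+]$ on which $F=0$ and $W=V_\infty$. By Lemma~\ref{lm_len}, $s(t)$ travels a finite distance while in this interval. If $s_-<s_+$, it would cross the middle third infinitely often. Hence $s(t)$ converges, and Lemma~\ref{lm_bdd} gives the claim.

ii) Suppose $s(t)$ is unbounded above, and let $a\ge R$. There are times arbitrarily close to $T$ with $s(t)\ge a$. Since $W$ is nondecreasing on $[R,\infty)$, at those times $V(t)\ge W(s(t))\ge W(a)$. Thus $V_\infty$ is finite and $W\le V_\infty$ on $[R,\infty)$. By Lemma~\ref{lm_len}, $s(t)$ travels a finite distance while in $[R,\infty)$, a contradiction. The lower bound is proved in the same way.

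iii) In view of i), it suffices to show that $\dot y_\ell$ is integrable for a slowest node $\ell$. Put $\varrho=\max\{|F(s)|,\sqrt D\}$. After shifting time, we may assume $\varrho\le1$ and $\|u\|_\infty\le1$. The definition of a slowest node gives $\|u\|_\infty|\dot y_\ell|\le CP(u)$. By Lemma~\ref{lm_cut},
\begin{equation}\label{eq_slow}
\varrho\,|\dot y_\ell|\le C'P(u),
\end{equation}
and $\dot y=0$ whenever $\varrho=0$.

We next estimate the near-critical values of $V$, in the spirit of~\cite{Yomdin}. Let $I$ be a compact interval containing all $s(t)$. Since $\bar\Psi$ is monotone, $F$ has finite variation on $I$. For $j\ge0$ put $\epsilon_j=2^{-j}$ and $U_j=\{s\in I:|F(s)|<2\epsilon_j\}$. Let $\mathcal C_j$ be the family of components of $U_j$ that contain a point with $|F|\le\epsilon_j$.

Each member of $\mathcal C_j$ other than $I$ has an endpoint with $|F|=2\epsilon_j$. It therefore contains an open interval on which $\epsilon_j<|F|<2\epsilon_j$ and across which $|F|$ changes by $\epsilon_j$. These intervals are pairwise disjoint over all members and all $j$. Hence
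\[
\sum_j\epsilon_j\,\#\mathcal C_j\le2+\mathrm{Var}_IF .
\]
Let $N_j$ be the union of the intervals $W(A)+[0,\epsilon_j^2]$ over $A\in\mathcal C_j$. Its measure satisfies $|N_j|\le\int_{U_j}|F|+\epsilon_j^2\,\#\mathcal C_j$. For each $s\in I$, the sum of $|F(s)|/\epsilon_j$ over those $j$ with $s\in U_j$ is at most $4$. Consequently
\[
\sum_j|N_j|/\epsilon_j\le4|I|+2+\mathrm{Var}_IF<\infty .
\]

When $\epsilon_j/2<\varrho\le\epsilon_j$, we have $V\in N_j$ by~\eqref{eq_split}. Now~\eqref{eq_slow} and~\eqref{eq_cv} give
$\int_0^\infty|\dot y_\ell|\,dt\le2C'\sum_j|N_j|/\epsilon_j<\infty$.
\end{IEEEproof}

Theorem~\ref{thm_main} places no restriction on the zero set of $F$ in $[-R,R]$, which may contain intervals or Cantor sets. It also yields exact criteria for a given network.

\begin{corollary}\label{co_iff}
Let there be one free edge, let $\Ep$ be strongly increasing, and let the gains be balanced.
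\begin{itemize}
\item[i)] Every solution satisfies $\zeta\to0$ if and only if $sF(s)>0$ for all $s\ne0$.
\item[ii)] If the zero set of $F$ is bounded, then $\zeta$ converges along every solution if and only if $sF(s)>0$ for all large $|s|$.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
(Sufficiency) This follows from Theorem~\ref{thm_main}.

(Necessity) A nonzero root of $F$ gives an equilibrium with $\zeta\ne0$. It remains, in both cases, to exclude that $sF(s)<0$ on a half-line, say on $[R,\infty)$. Start at an operating point for some $s_0>R$. Then $W(s(t))\le W(s_0)$, so $s(t)$ cannot enter $[R,s_0)$ and stays in $[s_0,\infty)$. As $F$ has no zero there, the solution is not port-bounded, by Lemma~\ref{lm_bdd}.
\end{IEEEproof}

\subsection{Edges with Vanishing Slope}
Dead zones, saturations and the finite-time protocol $\mathrm{sign}(\zeta)|\zeta|^{\alpha}$, $0<\alpha<1$, simulated in~\cite{CZWS} are not strongly increasing. The next theorem covers them. Its use of Sard's theorem to select a regular part of a limit set follows an idea of Pego; see~\cite{PP}. Here edges may stay at a singular point throughout, and these need a separate estimate.

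\begin{theorem}\label{thm_deg}
Consider the network~\eqref{eq_model} with one free edge and uniformly balanced gains. Suppose that each $\psi_k$, $k\in\Ep$, is $C^1$ outside a finite set. Then $s$ and $\mu$ converge along every port-bounded solution, and so does $\zeta$ if operating tensions are unique. Every solution is port-bounded if $W$ is unbounded above on both half-lines.
\end{theorem}
\begin{IEEEproof}
The last claim follows from $W(s(t))\le V(0)$. For the others, by Lemma~\ref{lm_bdd}, we must exclude a limit interval $[s_-,s_+]$ with $s_-<s_+$.

Let the compact interval $K$ contain all $\zeta_k(t)$ and all entries of the operating tensions for $s\in[s_-,s_+]$. For $k\in\Ep$, let $Z_k\subset K$ consist of the exceptional points of $\psi_k$ and the zeros of $\psi_k'$. Then $\psi_k(Z_k)$ is compact, and it is null by Sard's theorem. If $\mu_k^*$ is not constant on a given interval, its image contains an interval, so it avoids $\psi_k(Z_k)$ on some subinterval. Treating the edges in turn, we find a nondegenerate compact interval $J\subset(s_-,s_+)$ on which each $\mu_k^*$ either avoids $\psi_k(Z_k)$ or is constant.

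We claim that for each $k\in\Ep$ there is a nonincreasing function $\rho_k$ on $(0,\infty)$, integrable near $0$, such that along the solution
\begin{equation}\label{eq_rho}
s\in J,\ \ D_k\ge\tau>0\quad\Longrightarrow\quad|\mu_k-\mu_k^*|^{-1}\le\rho_k(\tau).
\end{equation}

In the first case, $A=K\cap\psi_k^{-1}(\mu_k^*(J))$ is compact and disjoint from $Z_k$. The difference quotient of $\psi_k$ extends to a continuous positive function on $K\times A$, so it is at least some $m>0$. By~\eqref{eq_Dk}, we may take $\rho_k(\tau)=(m\tau)^{-1/2}$.

In the second case, let $\lambda$ be the constant value of $\mu_k^*$. Then $D_k=H(\zeta_k)$, where $H(x)$ is $G_k(x)-\lambda x$ minus its minimum. The convex function $H$ does not depend on $s\in J$. The set $\{H>0\}$ consists of at most two half-lines, and $H$ maps each diffeomorphically onto $(0,\infty)$. For each inverse branch $\beta$, the function $|\beta'|=1/|H'\circ\beta|$ is nonincreasing by convexity. It is integrable near $0$ because $\beta(0^+)$ is finite. The sum of these functions is a valid $\rho_k$. This proves the claim.

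Put $\delta=V-V_\infty$, which is positive since the solution is not eventually constant. When $s\in J$ we have $D=\delta$, so some $D_k$ is at least $\delta/|\Ep|$. For large $t$ with $s(t)\in J$, Lemmas~\ref{lm_speed} and~\ref{lm_cut} and~\eqref{eq_rho} give
\[
\|\dot y\|_\infty\le\frac{P(u)}{c\|u\|_\infty}\le\frac nc\,P(u)\sum_{k\in\Ep}\rho_k\big(\delta/|\Ep|\big).
\]
By~\eqref{eq_cv}, $s(t)$ travels a finite distance while in $J$. But it crosses $J$ infinitely often, a contradiction.
\end{IEEEproof}

Uniqueness of the operating tensions is part of the definition of the equivalent edge function in~\cite{CZWS}. For single integrators, $\mathbf 1^Ty$ is constant, so convergence of $\zeta$ implies convergence of $y$.

\section{Sharpness Results}\label{sec_sharp}
Each construction in this section prescribes a trajectory and then chooses the network functions that produce it.

\subsection{Necessity of Balance}
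Take four nodes $p,q,i,j$ and a free edge $p\to q$. The edges $p\to i$ and $j\to q$ carry a function $\psi_1$, and the edges $p\to j$ and $i\to q$ carry $\psi_2$. Both functions are strongly increasing. At the state $(y_p,y_q,y_i,y_j)=(\sigma,-\sigma,z,-z)$ we have $s=2\sigma$, $u_j=-u_i$, $u_q=-u_p$, and
\begin{equation}\label{eq_four}
\begin{aligned}
u_i&=\psi_1(\sigma-z)-\psi_2(\sigma+z),\\
u_p&=\bar\Psi(2\sigma)-Q(\sigma,z)-F(2\sigma),
\end{aligned}
\end{equation}
where $Q(\sigma,z)=\psi_1(\sigma-z)+\psi_2(\sigma+z)$.

The input $u_i$ is strictly decreasing in $z$ and has a unique zero $z^*(\sigma)$, which is continuous in $\sigma$. There the first-order condition for~\eqref{eq_Phi} holds, so $\bar\Psi(2\sigma)=Q(\sigma,z^*(\sigma))$. Any continuous $F$ with $F(0)=0$ is realized by the choice $\psi_{\hat k}=F-\bar\Psi$.

\begin{theorem}\label{thm_nec}
Let $\Gamma$ be a finite family of continuous, odd, strictly increasing gains. The following are equivalent.
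\begin{itemize}
\item[i)] The family $\Gamma$ is balanced.
\item[ii)] In every network with gains from $\Gamma$, one free edge, strongly increasing $\Ep$ and passive $F$, the tension converges along every solution.
\end{itemize}
If $\Gamma$ is not balanced, there is such a network on four nodes, with $sF(s)>0$ for $s\ne0$, that has a solution with $s(t)\to\infty$.
\end{theorem}
\begin{IEEEproof}
Passing to a subfamily can only increase $\theta$, so Theorem~\ref{thm_main} shows that i) implies ii). Suppose now that $\Gamma$ is not balanced. With $P_a(v)=v\gamma_a(v)$ for $v\ge0$, we have $\theta=\min_{a,b}P_a^{-1}\circ P_b$. Hence there are $\gamma_a,\gamma_b\in\Gamma$ such that the continuous increasing function $\vartheta=P_a^{-1}\circ P_b$ satisfies $\int_0^1r\,dr/\vartheta(r)=\infty$. Give $p,q$ the gain $\gamma_a$ and $i,j$ the gain $\gamma_b$.

\emph{The trajectory.} For $0<r\le1$ put $\omega(r)=r/(4\vartheta(2r))$, so that $\int_0^1\omega=\infty$. Define the continuous function $v(r)\in(0,r/4]$ by
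\[
\gamma_a(v(r))=\min\{\gamma_a(r/4),\ \omega(r)\gamma_b(r)\}.
\]
Since $\omega(r)\gamma_b(r)\le P_b(r)/\vartheta(r)=\gamma_a(\vartheta(r))$, we have $v(r)\le\vartheta(r)$. If the first term attains the minimum, then $r/4\le\vartheta(r)$ and so $\omega(r)\le1$. In either case
$\omega(r)-1\le\gamma_a(v(r))/\gamma_b(r)\le\omega(r)$. Therefore
\[
\sigma(r)=1+\frac14\int_r^1\frac{\gamma_a(v(\tau))}{\gamma_b(\tau)}\,d\tau
\]
increases strictly to $\infty$ as $r$ decreases to $0$.

Set $z=-r/4$ and let $\dot r=-4\gamma_b(r)$ with $r(0)=1$. Then
\begin{equation}\label{eq_traj}
\dot\sigma=\gamma_a(v(r)),\qquad\dot z=\gamma_b(r).
\end{equation}
Since $\dot\sigma$ is bounded, $r$ stays positive for all time. Moreover $r\to0$ and $\sigma\to\infty$.

\emph{The edges.} Let $\psi_1(\zeta)=\zeta$. Define $\psi_2$ on $[3/4,\infty)$ by
\[
\psi_2\big(\sigma(r)-r/4\big)=\sigma(r)-3r/4,
\]
and let $\psi_2(\zeta)=\zeta/3$ for $\zeta\le3/4$. The difference $\psi_2(\zeta)-\zeta$ equals $-r/2$ at $\zeta=\sigma(r)-r/4$, so it is strictly increasing on $[3/4,\infty)$. Thus $\psi_2$ is continuous and strongly increasing. Define $F$ on $[2,\infty)$ by
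\[
F(2\sigma(r))=r/2-v(r)-2z^*(\sigma(r)),
\]
and let $F(s)=sF(2)/2$ for $s\le2$.

Here $\bar\Psi(2\sigma)=2(\sigma-z^*)$, and $Q=2\sigma-r/2$ along the trajectory. So~\eqref{eq_four} gives $u_i=r$ and $u_p=v(r)$. By~\eqref{eq_traj} and the oddness of the gains, the trajectory solves~\eqref{eq_model}.

\emph{Passivity.} Fix $r$ and put $r'=r-2v(r)\in[r/2,r)$. We must show that $z^*(\sigma(r))<r'/4$. On $[r',r]$ we have $\omega\le r/(4\vartheta(r))$. Therefore
\[
\sigma(r')-\sigma(r)\le\frac{2v(r)}{4}\cdot\frac{r}{4\vartheta(r)}\le\frac r8<\frac{r'}2 .
\]
Hence $x=\sigma(r)+r'/4$ exceeds $\sigma(r')-r'/4$, which gives $\psi_2(x)-x>-r'/2$. At $(\sigma,z)=(\sigma(r),r'/4)$ we obtain $u_i=x-r'/2-\psi_2(x)<0$. So $z^*(\sigma(r))<r'/4$, and $F(2\sigma(r))>0$.
\end{IEEEproof}

Together with Example~\ref{ex_gain}, this gives an exact threshold.

\begin{corollary}
A finite family of gains $\mathrm{sign}(v)|v|^{\alpha_i}$, $\alpha_i>0$, has property ii) of Theorem~\ref{thm_nec} if and only if $\alpha_{\max}<2\alpha_{\min}+1$.
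\end{corollary}

For instance, single integrators may be mixed with integrators of exponent $2$, but not with cubic ones.

\subsection{Unbounded Inputs and Persistent Oscillations}
The first example shows that uniform continuity cannot simply be dropped from Theorem~\ref{thm_many}~i).

\begin{example}\label{ex_blow}
In the four-node network take $\psi_1(\zeta)=\zeta^5+3\zeta$, $\psi_2(\zeta)=\zeta^5+\zeta$ and $F(s)=se^{-s^2}$. Then
\[
\begin{aligned}
u_i&=2\sigma-z\,(10\sigma^4+4+20\sigma^2z^2+2z^4),\\
Q&=2\sigma^5+4\sigma-2z+20\sigma^3z^2+10\sigma z^4 .
\end{aligned}
\]
As $\sigma\to\infty$, we find $z^*\sim\frac15\sigma^{-3}$ and $Q(\sigma,z^*)-Q(\sigma,0)\sim\frac25\sigma^{-3}$. On the curve $z=-\sigma^{-4}$ we have $Q(\sigma,z)-Q(\sigma,0)=O(\sigma^{-4})$. So on this curve~\eqref{eq_four} gives
\[
\begin{aligned}
u_p&=g(\sigma)\sim\tfrac25\sigma^{-3},\\
u_i&=h(\sigma)=2\sigma+10+4\sigma^{-4}+20\sigma^{-10}+2\sigma^{-20}.
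\end{aligned}
\]

Choose $\sigma_0>0$ with $g>0$ and $h'>0$ on $[\sigma_0,\infty)$. Let $p,q$ be single integrators. Give $i,j$ the continuous odd gain $\gamma$ that satisfies $\gamma(h(\sigma))=4\sigma^{-5}g(\sigma)$ for $\sigma\ge\sigma_0$ and is linear on $[0,h(\sigma_0)]$. Then $\dot\sigma=g(\sigma)$, $\sigma(0)=\sigma_0$, $z=-\sigma^{-4}$ defines a solution. Along it, $s\to\infty$ and $u_i\to\infty$.

This network satisfies the hypotheses of Theorem~2 and Corollary~5 of~\cite{CZWS} and violates their conclusions. The invariance argument given there remains valid for solutions with bounded tension.
\end{example}

The second example shows that Theorem~\ref{thm_main}~i) fails with two free edges, and also with one free edge and unbalanced gains.

\begin{example}\label{ex_osc}
Let $\psi_1(\zeta)=\zeta+\zeta^2/2$ and $\psi_2(\zeta)=\zeta-2\zeta^2$ for $|\zeta|\le1/8$, continued along their tangent lines. Take nodes $p,q,i_1,j_1,i_2,j_2$. For $l=1,2$, the edges $p\to i_l$, $p\to j_l$, $i_l\to q$ and $j_l\to q$ carry $\psi_l$. A free edge $p\to q$ carries $-2\psi_1(\zeta/2)-2\psi_2(\zeta/2)$. Nodes $p,q$ are single integrators.

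Consider small states with $y_p=-y_q=\sigma$ and $y_{i_l}=-y_{j_l}=z_l$. The edges listed so far contribute
\[
u_p=-u_q=4z_2^2-z_1^2,\qquad u_{i_l}=-u_{j_l}=-2z_l\psi_l'(\sigma).
\]
For small $\eta>0$, let $\dot\tau=e^{-2\tau}$ with $e^{-\tau(0)}=\eta$, and prescribe
\[
\sigma=\eta\sin\tau,\quad z_1=e^{-\tau}\sqrt{4-\eta\cos\tau},\quad z_2=e^{-\tau}.
\]
Then $\dot\sigma=u_p$. Since $\tau\to\infty$, the tension $2\sigma$ has no limit. We now add edges among the other four nodes so that their equations hold too.

Write $X\simeq c$ if $X=e^{-\tau}(c+f(\tau))$, where $f$ and $f'$ are $O(\eta)$ uniformly for $\tau\ge\tau(0)$. Suppose an edge has tension $\simeq c_1>0$ and required flow $\simeq c_2$. For small $\eta$, the tension decreases strictly to $0$, and the flow is a function of it with slope $c_2/c_1+O(\eta)$ and limit $0$ at $0$. Extend this function continuously to $\R$ with slope $c_2/c_1$. The result is a Lipschitz edge function, which is strongly increasing if $c_2>0$.

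\emph{a) Two free edges.} Let all nodes be single integrators. Add the edges $i_1\to i_2$ and $j_2\to j_1$ to $\Ep$. Both have tension $z_1-z_2\simeq1$, and we give them the flow
\[
\chi=\dot z_2+2z_2\psi_2'(\sigma)\simeq2 .
\]
Add a second free edge $i_1\to j_1$, with tension $2z_1\simeq4$ and flow $-\dot z_1-2z_1\psi_1'(\sigma)-\chi\simeq-6$. Now $u_{i_l}=-u_{j_l}=\dot z_l$, so the curve is a solution.

Finally, modify both free edge functions outside $[-1,1]$ so that they have compact support. This does not affect the solution. By convexity, $s^TF(s)\ge\Phi(s)-C$ for some $C$, so $F$ is passive outside a bounded set.

\emph{b) One free edge.} Instead, give the nodes $i_l,j_l$ the gain $(v/4)^3$. Add the edges $i_l\to j_l$ to $\Ep$, with tensions $2z_l$ and flows
\[
\chi_l=4(-\dot z_l)^{1/3}-2z_l\psi_l'(\sigma).
\]
Here $\chi_1\simeq4(2^{1/3}-1)$ and $\chi_2\simeq2$, so both edges are strongly increasing. Since $u_{i_l}=-u_{j_l}=-4(-\dot z_l)^{1/3}$, the curve is again a solution. For every $\sigma$, the state with $z_1=z_2=0$ is an operating point, and so $F\equiv0$. Thus $F$ is passive, the state is bounded and $u\to0$, yet no steady clusters form.
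\end{example}

\section{Concluding Remarks}\label{sec_end}
For one free edge attached to a strongly increasing network with balanced gains, passivity outside a bounded interval makes all tensions converge. Among finite families of odd, strictly increasing gains, the balanced ones are exactly those for which this always holds. With several free edges and uniformly continuous edge functions, a lower bound on the equivalent cocontent still makes the inputs vanish, but the tensions may oscillate forever.

Some questions are not settled here. In Example~\ref{ex_osc}~a), passivity is obtained only outside a bounded set, and we do not know whether global passivity restores convergence for several free edges and balanced gains. We have not determined how far strong monotonicity can be relaxed in Theorem~\ref{thm_main}~ii), nor the exact condition for gains that are not odd and increasing. Dynamic edges and general equilibrium-independent passive nodes, both raised in~\cite{CZWS}, are also outside the scope of this work.

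\end{document}
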